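# Establishing Unique Equilibria of Prediction Games with a Two-Point Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner who faces an adversary that transforms instances linearly plays a game in which each score depends bilinearly on the two actions. Großhans and Scheffer proved that this game has exactly one equilibrium point if the losses have equal curvature and the regularization is strong enough. Their proof combines a general existence theorem, Rosen's uniqueness criterion, and two lemmas on block matrices. We prove the same theorem by expanding the players' gradients at two points around their midpoint. The resulting identity shows that the gradient field is monotone, and existence and uniqueness each follow in a few lines. The proof needs no Jacobian, no eigenvalues, and no fixed-point theorem.

## 1 Introduction

A spam filter is applied to messages whose senders want to get past it. The data that it meets therefore depend on how the senders expect it to behave. *Prediction games* [4,3] describe this situation by giving separate cost functions to a learner and a data generator. When both move at once, a Nash equilibrium is a convincing recommendation only if the players cannot disagree about which equilibrium is meant. This makes uniqueness the central theoretical question.

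Brückner, Kanzow, and Scheffer [3] answer it for a data generator that moves the instances directly. Rota Bulò et al. [10] extend their analysis to randomized strategies. Großhans and Scheffer [6] let the data generator choose one linear map that acts on all instances; their Theorem 2 is the subject of this paper. All three analyses verify Rosen's criterion [9] that the pseudo-Jacobian of the game is positive definite. Guo, Jordan, and Lin [7] give conditions for Bayesian regression games in which monotonicity of the players' gradients is a hypothesis. For the game of [6], this monotonicity is what has to be proved.

The only earlier proof of the theorem that we know is the original one. It takes existence from a theorem on convex games [1, Theorem 4.3], which rests on a fixed-point theorem. For uniqueness, it computes a pseudo-Jacobian of order $m^2+m$, where $m$ is the number of features, and splits it into two block matrices of Kronecker products. It factorizes the first, determines the eigenvalues of the symmetric part of the second, and then invokes Rosen's criterion.

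We replace the matrix analysis by one identity that involves three scalars per instance. This identity, a finite-difference counterpart of the splitting in [6, Equation 11], is our contribution. We also use it to obtain existence, so that the fixed-point theorem is no longer needed.

The steps from monotonicity to the theorem are classical, and we prove them in full. Adding two optimality conditions to obtain uniqueness is the argument of Rosen [9]. The existence argument combines averaged projected steps, as in Bruck [2], with the telescoping estimate familiar from Zinkevich [12] and a limiting device of Minty [8]. Freund and Schapire [5] prove the minimax theorem in the same spirit, and Sorin [11] surveys such no-regret methods.

Section 2 defines the game, and Section 3 contains the complete proof. Section 4 records what else the argument shows. Section 5 concludes.

## 2 Problem Setting and Transformation Model

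Fix a sample $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)\in\mathbb R^m\times\mathcal Y$. The *learner* picks a weight vector $\mathbf w\in\mathcal W\subseteq\mathbb R^m$. The *data generator* picks a matrix $\mathbf A\in\mathcal A\subseteq\mathbb R^{m\times m}$, which turns each instance $\mathbf x$ into $\mathbf x+\mathbf A\mathbf x$. We write $\mathbf s=(\mathbf w,\mathbf A)$ for a pair of actions and set $\mathcal S=\mathcal W\times\mathcal A$. Vectors, matrices, and pairs all carry the entrywise Euclidean inner product; in particular, $\|\mathbf A\|$ is the Frobenius norm.

Instance $i$ receives the score $z_i=\mathbf w^{\mathsf T}(\mathbf x_i+\mathbf A\mathbf x_i)$. Given losses $\ell_f,\ell_g$ and regularization parameters $\rho_f,\rho_g>0$, the learner and the data generator pay

$$\hat\theta_f(\mathbf w,\mathbf A)=\frac1n\sum_{i=1}^n\ell_f(z_i,y_i)+\frac{\rho_f}{2}\|\mathbf w\|^2,\tag{1}$$

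$$\hat\theta_g(\mathbf w,\mathbf A)=\frac1n\sum_{i=1}^n\ell_g(z_i,y_i)+\frac{\rho_g}{2}\|\mathbf A\|^2.\tag{2}$$

The factor $\frac12$ in Equation 1 agrees with the calculation in [6, Equation 11], but is absent from the definition in [6, Equation 3]. Our result covers both readings. Dropping the factor amounts to doubling $\rho_f$, which preserves the assumptions below.

## 3 Analysis of Equilibrium Points

A pair $(\mathbf w^*,\mathbf A^*)\in\mathcal S$ is an *equilibrium point* if $\mathbf w^*$ minimizes $\hat\theta_f(\cdot,\mathbf A^*)$ over $\mathcal W$ and $\mathbf A^*$ minimizes $\hat\theta_g(\mathbf w^*,\cdot)$ over $\mathcal A$. We work under the hypotheses of [6]. Primes denote derivatives with respect to the score.

**Assumption 1.** *The sets $\mathcal W$ and $\mathcal A$ are non-empty, compact, and convex. For each label $y$, the functions $\ell_f(\cdot,y)$ and $\ell_g(\cdot,y)$ are convex and continuous.*

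**Assumption 2.**

1. *Both losses are twice differentiable in the score, and $\ell_f''(z,y)=\ell_g''(z,y)$ for all $z$ and $y$.*
2. *The inequality $\rho_f\rho_g>M^2$ holds, where $M=\sup_{\mathbf s\in\mathcal S}\|\bar{\mathbf x}(\mathbf s)\|$ and*

$$\bar{\mathbf x}(\mathbf s)=\frac1{2n}\sum_{i=1}^n(\alpha_i+\beta_i)\,\mathbf x_i,\qquad \alpha_i=\ell_f'(z_i,y_i),\qquad \beta_i=\ell_g'(z_i,y_i).$$

The second item is Condition 2a of [6]. Their alternative Condition 2b implies it, because $\|\bar{\mathbf x}(\mathbf s)\|\le\max_i\frac12|\alpha_i+\beta_i|\,\|\mathbf x_i\|$.

The *pseudo-gradient* collects each player's gradient with respect to that player's own action:

$$F(\mathbf s)=\left(\frac1n\sum_{i=1}^n\alpha_i(\mathbf x_i+\mathbf A\mathbf x_i)+\rho_f\mathbf w,\;\;\frac1n\sum_{i=1}^n\beta_i\,\mathbf w\mathbf x_i^{\mathsf T}+\rho_g\mathbf A\right).\tag{3}$$

It is continuous, since $\ell_f'$ and $\ell_g'$ are differentiable. The scores are affine in either action when the other is fixed, so each cost is convex in its player's action. A point minimizes a differentiable convex function on a convex set exactly when no feasible direction has a negative derivative. Since $\mathcal S$ is a product, $\mathbf s^*\in\mathcal S$ is therefore an equilibrium point if and only if

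$$\langle F(\mathbf s^*),\mathbf s-\mathbf s^*\rangle\ge0\qquad\text{for all }\mathbf s\in\mathcal S.\tag{4}$$

### 3.1 Monotonicity of the Pseudo-Gradient

When two pairs of actions are expanded around their midpoint, the bilinear term of the score is the same for both and cancels from the difference. The following lemma exploits this.

**Lemma 1.** *Under Assumptions 1 and 2, there is a $\mu>0$ such that*

$$\langle F(\mathbf s^+)-F(\mathbf s^-),\mathbf s^+-\mathbf s^-\rangle\ge\mu\,\|\mathbf s^+-\mathbf s^-\|^2\qquad\text{for all }\mathbf s^+,\mathbf s^-\in\mathcal S.$$

*Proof.* Write $\mathbf s^\pm=(\mathbf w\pm\mathbf u,\mathbf A\pm\mathbf B)$, and mark quantities evaluated at $\mathbf s^\pm$ by the same superscript. Define

$$p_i=\mathbf u^{\mathsf T}(\mathbf x_i+\mathbf A\mathbf x_i),\qquad q_i=\mathbf w^{\mathsf T}\mathbf B\mathbf x_i,\qquad r_i=\mathbf u^{\mathsf T}\mathbf B\mathbf x_i.$$

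Then $z_i^\pm=\mathbf w^{\mathsf T}(\mathbf x_i+\mathbf A\mathbf x_i)+r_i\pm(p_i+q_i)$, so that $z_i^+-z_i^-=2(p_i+q_i)$.

By Assumption 2(1), $\ell_f'-\ell_g'$ does not depend on the score. Hence both slopes change by the same amount,

$$\delta_i:=\alpha_i^+-\alpha_i^-=\beta_i^+-\beta_i^-.$$

The derivative of a convex function is nondecreasing, which gives $\delta_i(p_i+q_i)\ge0$.

By Equation 3,

$$\begin{aligned}\langle F(\mathbf s^\pm),(\mathbf u,\mathbf B)\rangle={}&\frac1n\sum_{i=1}^n\left[\alpha_i^\pm(p_i\pm r_i)+\beta_i^\pm(q_i\pm r_i)\right]\\&+\rho_f\langle\mathbf w\pm\mathbf u,\mathbf u\rangle+\rho_g\langle\mathbf A\pm\mathbf B,\mathbf B\rangle.\end{aligned}$$

Take half the difference of these two equations, and let $R=\rho_f\|\mathbf u\|^2+\rho_g\|\mathbf B\|^2$. Because $\mathbf s^+-\mathbf s^-=2(\mathbf u,\mathbf B)$, the result is the *two-point identity*

$$\frac14\langle F(\mathbf s^+)-F(\mathbf s^-),\mathbf s^+-\mathbf s^-\rangle=\frac1{2n}\sum_{i=1}^n\delta_i(p_i+q_i)+\mathbf u^{\mathsf T}\mathbf B(\bar{\mathbf x}^++\bar{\mathbf x}^-)+R.\tag{5}$$

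The sum on the right is non-negative. The Cauchy–Schwarz inequality and $2ab\le a^2+b^2$ bound the middle term:

$$|\mathbf u^{\mathsf T}\mathbf B(\bar{\mathbf x}^++\bar{\mathbf x}^-)|\le2M\|\mathbf u\|\,\|\mathbf B\|\le\kappa R,\qquad\text{where }\kappa=\frac{M}{\sqrt{\rho_f\rho_g}}<1.$$

The right-hand side of Equation 5 is thus at least $(1-\kappa)R$. This proves the claim with $\mu=(1-\kappa)\min\{\rho_f,\rho_g\}$. ∎

### 3.2 Existence and Uniqueness of Equilibrium Points

**Theorem 1** (Großhans and Scheffer [6, Theorem 2])**.** *If Assumptions 1 and 2 hold, then the game has one and only one equilibrium point.*

Both halves of the statement come from Lemma 1. Monotonicity forces averaged gradient steps towards a solution of Inequality 4, and it prevents two different points from solving that inequality.

*Proof. Existence.* Let $D$ be the diameter of $\mathcal S$ and $G$ the maximum of $\|F\|$ on $\mathcal S$. Let $\Pi$ be the Euclidean projection onto $\mathcal S$. For an integer $T\ge1$, set $t=1/\sqrt T$, pick any $\mathbf s_1\in\mathcal S$, and define

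$$\mathbf s_{j+1}=\Pi\big(\mathbf s_j-tF(\mathbf s_j)\big),\qquad\hat{\mathbf s}_T=\frac1T\sum_{j=1}^T\mathbf s_j\in\mathcal S.$$

Projecting onto a closed convex set does not increase the distance to any of its points. Hence, for every $\mathbf s\in\mathcal S$,

$$\|\mathbf s_{j+1}-\mathbf s\|^2\le\|\mathbf s_j-\mathbf s\|^2-2t\langle F(\mathbf s_j),\mathbf s_j-\mathbf s\rangle+t^2G^2.$$

Lemma 1 gives the first inequality below, and summing the last display over $j$ gives the second:

$$\langle F(\mathbf s),\hat{\mathbf s}_T-\mathbf s\rangle\le\frac1T\sum_{j=1}^T\langle F(\mathbf s_j),\mathbf s_j-\mathbf s\rangle\le\frac{D^2+G^2}{2\sqrt T}.\tag{6}$$

By compactness, a subsequence of $(\hat{\mathbf s}_T)$ converges to some $\mathbf s^*\in\mathcal S$. By Inequality 6, $\langle F(\mathbf s),\mathbf s-\mathbf s^*\rangle\ge0$ for all $\mathbf s\in\mathcal S$. Apply this to the point $\mathbf s^*+\varepsilon(\mathbf s-\mathbf s^*)\in\mathcal S$, where $0<\varepsilon\le1$, and divide by $\varepsilon$:

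$$\big\langle F\big(\mathbf s^*+\varepsilon(\mathbf s-\mathbf s^*)\big),\,\mathbf s-\mathbf s^*\big\rangle\ge0.$$

As $\varepsilon\to0$, continuity of $F$ yields Inequality 4. So $\mathbf s^*$ is an equilibrium point.

*Uniqueness.* Let $\mathbf s^+$ and $\mathbf s^-$ be equilibrium points. Apply Inequality 4 at each of them, with the other in the role of $\mathbf s$. The two inequalities add up to $\langle F(\mathbf s^+)-F(\mathbf s^-),\mathbf s^+-\mathbf s^-\rangle\le0$. By Lemma 1, $\mathbf s^+=\mathbf s^-$. ∎

## 4 Consequences and Limits of the Argument

This section notes two by-products of the proof and shows that the bound on the regularization parameters cannot be relaxed. None of it is needed for Theorem 1.

### 4.1 Finding the Equilibrium Point

The existence proof is constructive. Lemma 1 and Inequality 4 give $\langle F(\mathbf s_j),\mathbf s_j-\mathbf s^*\rangle\ge\mu\|\mathbf s_j-\mathbf s^*\|^2$. Inserting this into Inequality 6 and using the convexity of the squared norm, we obtain

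$$\|\hat{\mathbf s}_T-\mathbf s^*\|^2\le\frac{D^2+G^2}{2\mu\sqrt T}.$$

Averaged projected gradient steps on the full sample therefore converge to the equilibrium point.

### 4.2 Weaker Hypotheses

Second derivatives serve only to show that $\ell_f'$ and $\ell_g'$ are continuous and differ by a constant for each label. Theorem 1 thus remains true when Assumption 2(1) is weakened to require continuously differentiable losses whose difference is affine in the score.

Moreover, Equation 5 involves $\bar{\mathbf x}$ only at the two points being compared. Suppose that compactness and Assumption 2(2) are both dropped. There is then still at most one equilibrium point with $\|\bar{\mathbf x}(\mathbf s)\|^2<\rho_f\rho_g$. Indeed, for two such points, the proof of Lemma 1 and the uniqueness argument apply with $M=\max\{\|\bar{\mathbf x}^+\|,\|\bar{\mathbf x}^-\|\}$.

### 4.3 Sharpness of the Regularization Bound

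For the costs in Equations 1 and 2, equality cannot be allowed in Assumption 2(2). Let $m=2$, $n=1$, $\mathbf x_1=\mathbf e_1$, $\ell_f(z,y)=\ell_g(z,y)=-z$, and $\rho_f=\rho_g=1$. Let the actions be $\mathbf w=v\mathbf e_2$ and $\mathbf A=a\,\mathbf e_2\mathbf e_1^{\mathsf T}$ with $v,a\in[-1,1]$. Then $M^2=1=\rho_f\rho_g$, and all other assumptions hold. The costs are $-va+v^2/2$ and $-va+a^2/2$, so every pair with $v=a$ is an equilibrium point.

## 5 Conclusion

We have derived the theorem of Großhans and Scheffer, under its original assumptions, from the two-point identity in Equation 5. Equal curvature merges the changes in the two players' slopes into one term, convexity makes that term non-negative, and the regularizers outweigh the remaining cross term. The resulting monotonicity gives both existence and uniqueness by elementary arguments.
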